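# A Direct Proof that Concave Growth Penalties Separate Growth from Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced dynamic optimal transport (UDOT) joins two populations by a flow that pays for both motion and growth. Ying, Wang, Yang, Zhou and Zhang showed that the model degenerates when the growth penalty is concave on each side of its preferred rate: non-trivial growth and transport no longer occur together. Their argument distinguishes two cases and relies on a relaxation theorem and on Karush–Kuhn–Tucker (KKT) conditions. We give an elementary proof based on two explicit modifications of a flow. One translates part of the source in space, and the other reschedules the source in time. The proof needs no case distinction, multiplier or smoothness, and it quotes no theorem from optimal transport or the calculus of variations. We also give a short proof of their companion result, the convexity of the cost between Diracs for uniformly convex penalties.

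## 1 Introduction

A cell population changes between two snapshots because its cells move through state space and because they divide or die. UDOT models the first effect by a velocity $u$ and the second by a growth rate $g$. It selects a flow by minimizing kinetic energy plus a growth penalty $\Psi(g)$, which vanishes at a preferred rate $g_0$.

Not every penalty lets the two effects act together. The main theoretical result of Ying et al. (2026, Theorem 3.1) is that they separate whenever $\Psi$ is concave on both sides of $g_0$. This is why their solver is designed for convex penalties.

Theirs is the only proof we know in this generality. For sublinear $\Psi$, it constructs flows whose cost tends to zero. For $\Psi$ of linear growth, it passes to the convex envelope by citing a relaxation theorem (Dacorogna, 2008). It then introduces a Lagrange multiplier $\phi$ and uses the KKT system to conclude that $\nabla\phi=0$ on any domain where $g\ne g_0$. The existence and differentiability of $\phi$ are taken for granted.

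We argue with the flows alone. The convex envelope charges for the amount of mass created or removed at each time, regardless of place. Mass that is created while moving can therefore be created slightly downstream instead, at the same growth cost and a lower kinetic cost. This note makes three contributions.

- We turn this observation into one inequality, which proves separation almost everywhere for merely integrable flows.
- We replace both the relaxation theorem and the separate sublinear case by one explicit time change. It also gives a minimizing sequence of exactly separated flows, whether or not a minimizer exists.
- Independently, we prove the convexity theorem of Ying et al. (2026, Theorem 4.3) without second variations or the Poincaré–Wirtinger inequality.

## 2 Related works

### 2.1 Unbalanced Transport with Linear Penalties

We use the momentum variable of Benamou and Brenier (2000). For $\Psi(g)=\alpha|g|$, UDOT is a dynamic form of optimal partial transport (Chizat et al., 2018b, Section 5.1), where one part of the mass moves and the rest is inactive (Caffarelli and McCann, 2010; Figalli, 2010). Separation is familiar in this convex case with $g_0=0$, and Chizat et al. (2018a) remark on the decoupling. Schmitzer and Wirth (2019) study the opposite regime, in which the transport cost is linear and transport can concentrate at the two end times.

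### 2.2 Time Splitting

The closest precedent for our time change is the sample-and-hold scheme of Piccoli and Rossi (2016, Section 4). They divide each time step into removal, transport and creation, and solve the equation again with the rescaled fields, at first for Lipschitz velocities. We borrow their subdivision. We reverse the order and rescale the momentum rather than the velocity, so the new density is explicit and automatically nonnegative. The comparison with the convex envelope and the normalization by $e^{-g_0t}$ come from Ying et al. (2026).

### 2.3 Cone Geometry

For a quadratic penalty, a weighted particle can be viewed as a point of a cone whose radius is the square root of the mass (Liero et al., 2018; Chizat et al., 2018b). Our proof for convex penalties applies this known substitution to two particles at once.

## 3 Preliminaries

**Flows.** Let $\mathcal X\subseteq\mathbb R^N$ be a domain, possibly unbounded. We only require that almost every point of $\mathcal X$ be interior. Put $Q=(0,1)\times\mathcal X$, and let $\mu_0,\mu_1\ge0$ be integrable densities on $\mathcal X$. The UDOT problem is to minimize

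$$
J=\frac12\int_Q\big(|u|^2+\Psi(g)\big)\rho
\quad\text{subject to}\quad
\partial_t\rho+\nabla\!\cdot(\rho u)=\rho g,\quad \rho_0=\mu_0,\quad \rho_1=\mu_1. \tag{1}
$$

We read the constraint weakly, with no boundary flux, extending all functions by zero outside $\mathcal X$. Write $j=\rho u$ for the momentum and $s=(g-g_0)\rho$ for the non-trivial part of the source. For any field $h$, write $\hat h_t=e^{-g_0t}h_t$.

A *flow* is a measurable triple $z=(\rho,j,s)$ with $0\le\rho_t\in L^1(\mathcal X)$, $\rho_1=\mu_1$ and $j,s\in L^1(Q)$, such that:

- **(F1)** $\hat\rho_t=\mu_0+\int_0^t(\hat s_\tau-\nabla\!\cdot\hat j_\tau)\,d\tau$ as distributions on $\mathbb R^N$, for every $t\in[0,1]$;
- **(F2)** $j$ and $s$ vanish almost everywhere on $\{\rho=0\}$.

Condition (F1) is the constraint integrated in time. Condition (F2) says that $j$ and $s$ come from fields $u$ and $g$. We use the convention $0/0=0$. Testing (F1) with cutoffs tending to $1$ gives

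$$
\|\hat\rho_t\|_1\le\|\mu_0\|_1+\|\hat s\|_1. \tag{2}
$$

Weak convergence of flows means convergence of the three components against test functions in $C_c^\infty(\mathbb R^{1+N})$. A flow is *separated* if $su=0$ almost everywhere, that is,

$$
(g-g_0)\,u=0\qquad\rho\text{-almost everywhere.}
$$

**Concave Penalties.** Let $\Psi:\mathbb R\to[0,\infty)$ vanish at $g_0$ and be concave on $(-\infty,g_0]$ and on $[g_0,\infty)$. The quotients $\Psi(g_0+y)/y$ and $\Psi(g_0-y)/y$ are nonincreasing in $y>0$. Call their limits at infinity $\alpha,\beta\ge0$, and set

$$
L(y)=\alpha y^++\beta y^-.
$$

The function $L$ is subadditive and positively homogeneous. A nonnegative concave function on a half-line is monotone, so $\Psi$ is locally bounded. Hence for each $\varepsilon>0$ there is $K_\varepsilon<\infty$ with

$$
L(y)\le\Psi(g_0+y)\le L(y)+\varepsilon|y|+K_\varepsilon\mathbf 1_{\{y\neq0\}}. \tag{3}
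$$

The convex envelope of $\Psi$ is $L(g-g_0)$, because a convex minorant lies below every chord of $\Psi$ starting at $g_0$. Replacing $\Psi$ by this envelope gives the relaxed cost

$$
\bar J(z)=\frac12\int_Q\Big(\frac{|j|^2}{\rho}+L(s)\Big)\le J(z).
$$

Its infimum is finite, as shown by the motionless flow

$$
\rho_t=(1-t)\mu_0+t\mu_1,\qquad j=0,\qquad s=\mu_1-\mu_0-g_0\rho. \tag{4}
$$

**Separation.** Ying et al. (2026) state their theorem in words and specify its meaning in their Appendix A.1. The following statement contains each conclusion reached there.

**Theorem 3.1.** *Let $\Psi$ be concave on both sides of $g_0$, as above.*

*(a) Every minimizer of $J$, and every minimizer of $\bar J$, is separated.*

*(b) We have $\inf J=\inf\bar J$, and $J$ has a minimizing sequence of separated flows. Every minimizer of $\bar J$ is the weak limit of such a sequence.*

*(c) If $\Psi(g)=o(|g|)$ as $|g|\to\infty$, then $\inf J=0$, and this value is approached by flows with $u=0$.*

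Appendix A.1 contains the proof. Part (c) is their first case, and parts (a) and (b) cover their second. Minimizing sequences are a necessary part of the statement. For example, take $\Psi(g)=|g|^{1/2}$ and $\mu_0\neq\mu_1$. The infimum is zero, but a flow of zero cost would be constant in time.

## 4 Travelling Diracs and Convex Penalties

For convex penalties, the basic quantity is the cost of moving one particle a distance $d$ while its mass changes from $m_0>0$ to $m_1>0$:

$$
C_d(m_0,m_1)=\inf_{k,l}\frac12\int_0^1\Big(\dot k^2+\Psi\big(\dot l/l\big)\Big)\,l\,dt. \tag{5}
$$

Here $k$ and $l>0$ are absolutely continuous, with $k(0)=0$, $k(1)=d$, $l(0)=m_0$ and $l(1)=m_1$.

**Theorem 4.1.** *Let $\Psi\ge0$, and suppose that $\Psi(g)-\kappa g^2/2$ is convex for some $\kappa>0$. If $0\le d\le\pi\sqrt{\kappa/2}$, then $C_d$ is sublinear and jointly convex in $(m_0,m_1)$.*

Appendix A.2 contains the proof, which plays no part in Theorem 3.1. The hypothesis holds when $\Psi''\ge\kappa$, so this is Theorem 4.3 of Ying et al. (2026) without the differentiability assumption. They integrate it over pairs of points to obtain the convexity of the static semi-coupling problem.

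## 5 Conclusion

Two operations account for the degeneracy of concave penalties. Compressing growth into short time intervals lowers its price to the linear rate $L$. At that price the source can be translated for free, so an optimal flow has no source where it moves. Concavity enters only through (3), and Theorem 3.1 therefore holds for every Borel penalty satisfying those bounds.

As in Ying et al. (2026), the flows here have densities, and we do not claim that a minimizer always exists. Singular flows and models with diffusion are not treated.

## References

J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84:375–393, 2000.

L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics*, 171:673–730, 2010.

L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. An interpolating distance between optimal transport and Fisher–Rao metrics. *Foundations of Computational Mathematics*, 18:1–44, 2018a.

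L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. *Journal of Functional Analysis*, 274:3090–3123, 2018b.

B. Dacorogna. *Direct Methods in the Calculus of Variations*. Second edition, Springer, 2008.

A. Figalli. The optimal partial transport problem. *Archive for Rational Mechanics and Analysis*, 195:533–560, 2010.

M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211:969–1117, 2018.

B. Piccoli and F. Rossi. On properties of the generalized Wasserstein distance. *Archive for Rational Mechanics and Analysis*, 222:1339–1365, 2016. arXiv:1304.7014.

B. Schmitzer and B. Wirth. Dynamic models of Wasserstein-1-type unbalanced transport. *ESAIM: Control, Optimisation and Calculus of Variations*, 25, article 23, 2019.

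J. Ying, Y. Wang, B. Yang, P. Zhou and L. Zhang. Simulation-free unbalanced dynamic optimal transport with general growth penalty. arXiv:2609.04710, 2026.

## A Proofs

### A.1 Proof of Theorem 3.1

**Theorem 3.1.** *Let $\Psi$ be concave on both sides of $g_0$. (a) All minimizers of $J$ or $\bar J$ are separated. (b) The two infima agree, and $J$ has a separated minimizing sequence, which can be chosen to converge weakly to any given minimizer of $\bar J$. (c) If $\Psi(g)=o(|g|)$, the infimum is zero and is approached with $u=0$.*

*Proof.* **Step 1: translating the source.** We show that a flow $z$ with $\bar J(z)<\infty$ that is not separated does not minimize $\bar J$.

Since $su\neq0$ on a set of positive measure, there are a unit vector $v$ and a compact set $A\subset\operatorname{int}Q$ of positive measure on which $s\,u\cdot v>0$ and both $|s|$ and $1/\rho$ are bounded. Fix $0\le\chi\in C_c^\infty(\operatorname{int}Q)$ with $\chi=1$ near $A$. Put

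$$
f=s\mathbf 1_A,\qquad f_\varepsilon(t,x)=f(t,x-\varepsilon v),\qquad F_\varepsilon=\frac1\varepsilon\int_0^\varepsilon f_\theta\,d\theta .
$$

Then $\nabla\!\cdot(\varepsilon F_\varepsilon v)=f-f_\varepsilon$, and $F_\varepsilon\to f$ in $L^2$ by continuity of translations. Take $\varepsilon>0$ so small that $\chi=1$ on the supports of $f_\varepsilon$ and $F_\varepsilon$. For $\eta>0$, define $z'$ by

$$
\rho'=\rho+\varepsilon\eta\chi,\qquad
j'=j-\varepsilon F_\varepsilon v,\qquad
s'=s-f+f_\varepsilon+\varepsilon\eta(\partial_t\chi-g_0\chi).
$$

The small added density carries the flux correction where $\rho$ may vanish. The endpoints are unchanged, and the divergence identity gives (F1). Condition (F2) holds because $z'=z$ on $\{\chi=0\}$, where $\partial_t\chi$ also vanishes.

Translation preserves $\int L(f)$, so $\int L(s-f)+\int L(f_\varepsilon)=\int L(s)$. Subadditivity then gives

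$$
\int L(s')\le\int L(s)+\varepsilon\eta B,\qquad B=\int L(\partial_t\chi-g_0\chi).
$$

For the kinetic term, write $j'=(j-\varepsilon fv)+\varepsilon(f-F_\varepsilon)v$. By Cauchy–Schwarz,

$$
\frac{|j'|^2}{\rho+\varepsilon\eta\chi}\le\frac{|j-\varepsilon fv|^2}{\rho}+\frac{\varepsilon^2|f-F_\varepsilon|^2}{\varepsilon\eta\chi}.
$$

Expanding the first square and adding the two estimates, we get

$$
\frac{2\big(\bar J(z')-\bar J(z)\big)}{\varepsilon}
\le-2\int_A s\,u\cdot v+\eta B+\varepsilon\int_A\frac{s^2}{\rho}+\frac{\|f-F_\varepsilon\|_2^2}{\eta}.
$$

The first term on the right is a negative constant. Choosing first $\eta$ and then $\varepsilon$ small gives $\bar J(z')<\bar J(z)$.

**Step 2: rescheduling the source.** We show that every flow $z$ is a weak limit of separated flows $z^n$ with

$$
\limsup_{n\to\infty}J(z^n)\le\bar J(z). \tag{6}
$$

Divide $[0,1]$ into $n\ge3$ equal cells. Divide each cell into three consecutive pieces, the first and last of length $n^{-2}$. Let $E$ be the union of these short pieces, so $|E|=2/n$.

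Let $a,b,c:[0,1]\to[0,1]$ be the continuous clocks that cross each cell at constant speed during its first, second and third piece respectively, and otherwise stand still. They fix the cell endpoints and lie within $1/n$ of the identity. Moreover $a\ge b\ge c$ and $\dot b\le n/(n-2)$. Run creation on $a$, transport on $b$ and removal on $c$:

$$
\hat j^n_t=\dot b\,\hat j_{b},\qquad
\hat s^n_t=\dot a\,\hat s^+_{a}-\dot c\,\hat s^-_{c},\qquad
\hat\rho^n_t=\hat\rho_{b}+\int_{b}^{a}\hat s^+_\tau\,d\tau+\int_{c}^{b}\hat s^-_\tau\,d\tau,
$$

with all clocks evaluated at $t$. Mass is created early and removed late, so $\hat\rho^n_t\ge\hat\rho_b\ge0$.

*Admissibility.* The endpoints are unchanged. Inserting (F1) for $\hat\rho_b$ gives

$$
\hat\rho^n_t=\mu_0+\int_0^{a}\hat s^+_\tau\,d\tau-\int_0^{b}\nabla\!\cdot\hat j_\tau\,d\tau-\int_0^{c}\hat s^-_\tau\,d\tau,
$$

which is (F1) for $z^n$ after a change of variable in each integral. Condition (F2) for $j^n$ follows from $\hat\rho^n_t\ge\hat\rho_b$. On each short piece, $\hat s^n(\cdot,x)$ is the derivative of the nonnegative absolutely continuous function $\hat\rho^n(\cdot,x)$, so it vanishes at almost every zero of that function. Outside $E$ we have $s^n=0$. Thus $z^n$ is a flow, and it is separated because $j^n=0$ on $E$.

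*Convergence.* For bounded continuous $\varphi$, dominated convergence gives

$$
\int_Q\varphi\,\hat j^n=\int_Q\varphi\big(b^{-1}(\tau),x\big)\,\hat j(\tau,x)\,d\tau\,dx\longrightarrow\int_Q\varphi\,\hat j .
$$

The same argument applies to the two terms of $\hat s^n$. The densities then converge weakly by (F1).

*Cost.* Using $\hat\rho^n_t\ge\hat\rho_b$ and the same changes of variable,

$$
\bar J(z^n)\le\frac12\int_Q e^{g_0t}\Big(\dot b^2\,\frac{|\hat j_b|^2}{\hat\rho_b}+\alpha\,\dot a\,\hat s^+_a+\beta\,\dot c\,\hat s^-_c\Big)
\le\frac{n}{n-2}\,e^{|g_0|/n}\,\bar J(z).
$$

Since $\|\hat s^n\|_1=\|\hat s\|_1$, inequality (2) gives a constant $M$ that bounds $\|s^n\|_1$ and $\|\rho^n_t\|_1$ for all $n$ and $t$. As $s^n$ vanishes outside $E$, inequality (3) yields

$$
2J(z^n)\le2\bar J(z^n)+\varepsilon M+K_\varepsilon M|E|.
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves (6).

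**Step 3: conclusion.** Step 2 and $\bar J\le J$ give (b). A minimizer $z$ of $J$ satisfies $\bar J(z)\le J(z)=\inf\bar J$, so it also minimizes $\bar J$. Step 1 now gives (a). In (c) we have $L=0$, so the flow (4) has $\bar J=0$. Applied to this flow, Step 2 gives $j^n=0$ and $J(z^n)\to0$. $\square$

### A.2 Proof of Theorem 4.1

**Theorem 4.1.** *If $\Psi\ge0$, $\Psi(g)-\kappa g^2/2$ is convex with $\kappa>0$, and $0\le d\le\pi\sqrt{\kappa/2}$, then $C_d$ is sublinear and jointly convex.*

*Proof.* Scaling $l$ in (5) shows that $C_d$ is positively homogeneous, so it suffices to prove subadditivity. Let $(k_1,l_1)$ and $(k_2,l_2)$ be admissible paths for the distance $d$. We merge them into a path of mass $l=l_1+l_2$ that costs no more than the two together.

Set $\delta=\sqrt{\kappa/2}$, $p_\nu=l_\nu/l$ and $g_\nu=\dot l_\nu/l_\nu$ for $\nu=1,2$. Then $g=\dot l/l$ equals $p_1g_1+p_2g_2$. Consider the curve

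$$
\omega=\big(\sqrt{p_1}\,e^{ik_1/(2\delta)},\ \sqrt{p_2}\,e^{ik_2/(2\delta)}\big)
$$

on the unit sphere of $\mathbb C^2$. Use $\dot p_\nu=p_\nu(g_\nu-g)$, and then Jensen's inequality for $\Psi(g)-\delta^2g^2$:

$$
4\delta^2|\dot\omega|^2+\Psi(g)
=\sum_\nu p_\nu\big(\dot k_\nu^2+\delta^2(g_\nu-g)^2\big)+\Psi(g)
\le\sum_\nu p_\nu\big(\dot k_\nu^2+\Psi(g_\nu)\big). \tag{7}
$$

By hypothesis, $\theta=d/(2\delta)$ lies in $[0,\pi/2]$. Hence $\cos\theta\ge0$, and Cauchy–Schwarz gives

$$
\operatorname{Re}\langle\omega(0),\omega(1)\rangle=\cos\theta\sum_\nu\sqrt{p_\nu(0)\,p_\nu(1)}\le\cos\theta .
$$

The endpoints of $\omega$ are therefore at spherical distance at least $\theta$, so $2\delta\int_0^1|\dot\omega|\ge d$. The function

$$
k(t)=\min\Big\{d,\ 2\delta\int_0^t|\dot\omega|\Big\}
$$

thus runs from $0$ to $d$ and satisfies $\dot k^2\le4\delta^2|\dot\omega|^2$. Multiplying (7) by $l/2$ and integrating bounds the cost of $(k,l)$ by the sum of the two original costs. Taking the infimum over both paths gives

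$$
C_d(m_0+n_0,\,m_1+n_1)\le C_d(m_0,m_1)+C_d(n_0,n_1).\qquad\square
$$
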